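\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\Rbb}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\B}{\mathfrak B}
\newcommand{\cl}{\mathcal}
\newcommand{\scp}[2]{\langle #1, #2\rangle}

\title{Bits Versus Iterations in Quantized Compressed Sensing:\\[1mm]
\Large The Exact Asymptotic Trade-off for Gaussian Measurements\\ and Matrix--Vector Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we determine how much \emph{quantized iterative hard thresholding} (QIHT) could gain from a better quantizer or a better recursion. A uniformly random $K$-sparse unit vector of $\Rbb^N$ is sensed by a Gaussian matrix. Its measurements are encoded on $RK$ bits by an arbitrary quantizer that does not see the matrix. The decoder accesses the matrix through $o(K)$ matrix--vector products, $T$ of which involve its transpose. We prove that, as $K\to\infty$, the mean squared error is at least $(1-o(1))(1+2R\ln 2/T)^{-T}$, whatever the number of measurements. When all dimensions grow proportionally and the number of products is fixed, we find the exact optimal error at every resolution. It is reached by a layered quantizer with exponentially large codebooks, and it shows that the previous bound is sharp at high rate. Finally, for fixed $T$ and $N/K$, we show that $T$ iterations of QIHT at a suitable Lloyd--Max resolution reach a squared error $O((\ln R/R)^T)$ with probability at least $0.9$.
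\end{abstract}

\section{Introduction}

A digital compressed sensing (CS) system spends bits at the sensor and iterations at the decoder. Jacques, Degraux and De Vleeschouwer~\cite{JDD} introduced QIHT as one recursion for all scalar resolutions, and compared these resolutions numerically at a fixed bit budget. They proved that one thresholding step already estimates a sparse signal from 1-bit data, and they suggested that their Lloyd--Max quantizer might not be the best one for reconstruction. This raises a question: given $\B$ bits and $T$ iterations, what is the smallest error over all quantizers and all recursions? Earlier work approaches it from three sides.

First, the error of regular scalar quantizers is now well understood. The 1-bit version of QIHT, once normalized, reaches the optimal decay up to logarithmic factors~\cite{FJPY,MM}, and so does its multi-bit version for dithered uniform quantizers~\cite{CY}. For a single thresholding step, Slawski and Li~\cite{SL} optimized the scalar quantizer and its resolution at a fixed budget.

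Second, other quantizers use the budget better. Examples are non-monotone and hierarchical quantizers~\cite{Bou12,Bou11}, encoded $\Sigma\Delta$ schemes~\cite{SWY}, and binned scalar quantizers tuned for approximate message passing (AMP)~\cite{KGR}. Kipnis and Reeves~\cite{KR} computed the error of AMP when the measurements are encoded by a random spherical code. Each of these works studies a particular family of quantizers.

Third, Celentano, Montanari and Wu~\cite{CMW,MW} proved that Bayes AMP is asymptotically optimal among first order methods with a given number of iterations. This is the lower bound closest to ours. It concerns a fixed channel acting separately on each measurement, and methods with regular nonlinearities. Lower bounds against arbitrary matrix--vector algorithms are known for other problems, such as eigenvector computation~\cite{SER}.

This work optimizes the quantizer and the decoder together, for Gaussian matrices. The quantizer is any function of the whole measurement vector. The decoder is any algorithm that accesses the matrix through a limited number of products. Theorem~\ref{thm:bound} is a non-asymptotic lower bound, independent of the number of measurements. Theorem~\ref{thm:exact} gives the exact optimum for the random signals of~\cite[Sec.~6]{JDD}, with proportional dimensions and a fixed number of products. Sec.~\ref{sec:qiht} compares QIHT and single thresholding with these limits.

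Several ingredients are borrowed. Gaussian conditioning comes from the analysis of AMP~\cite{Bol,BM}. Our quantizer is a Wyner--Ziv code with several layers, as in the work of Heegard and Berger~\cite{WZ,HB}. Using a coarse reconstruction to resolve a finer quantizer is the principle of~\cite{Bou11,KGR}. Our main contribution is the converse, which shows that nothing does better in this model, together with the value of the optimum.

\paragraph*{Conventions} The set of $K$-sparse unit vectors of $\Rbb^N$ is $\Sigma_K^*$, and $\cl H_K$ keeps the $K$ entries of largest magnitude. We write $\Phi^*$ for the transpose, $P_V$ and $P_V^\perp$ for the orthogonal projections on a subspace $V$ and on its complement, and $V+v$ for the span of $V$ and $v$. Scalar functions act componentwise. The letters $\xi,\zeta$ denote standard Gaussian vectors. The positive constants $C,c_0$ may change from line to line. The symbols $o_P$ and $O_P$, and limits of random variables, are understood in probability.

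\section{Quantized Sensing and Decoding Model}
\label{sec:model}

Let $x$ be uniform on $\Sigma_K^*$: its support $S$ is uniform, and $x_S$ is uniform on the unit sphere. Let $\Phi\in\Rbb^{M\times N}$ have independent $\cl N(0,1)$ entries, and let $\omega$ be a shared random seed, with $x,\Phi,\omega$ independent. The sensor outputs
\[
y=\cl Q(z,\omega),\qquad z=\Phi x,
\]
where the \emph{$\B$-bit quantizer} $\cl Q$ is any measurable map into a set of at most $2^\B$ messages. The \emph{resolution} is $\B/M$ and the \emph{rate} is $R=\B/K$. Since $\|x\|=1$, the vector $z$ is standard Gaussian and independent of $x$.

A \emph{$(T,L)$-decoder} receives $(y,\omega)$. It requests at most $T\ge1$ products $\Phi^*w$ and at most $L$ products $\Phi v$, adaptively and in any order, and returns $\hat x$. It has no other access to $\Phi$, but all its other computations are free. We measure its error by
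\[
D=\min_{t\in\Rbb}\|x-t\hat x\|^2 .
\]
A lower bound on $D$ also applies to $\|x-\hat x\|^2$, with or without normalization of $\hat x$.

For instance, let $\cl Q_b$ be the $b$-bit Lloyd--Max quantizer of $\cl N(0,1)$ and $y=\cl Q_b(z)$. Then $T$ iterations of
\[
x^{(n+1)}=\cl H_K\big[x^{(n)}+\mu\,\Phi^*\big(y-\cl Q_b(\Phi x^{(n)})\big)\big],\qquad x^{(0)}=0, \tag{QIHT}
\]
form a $(T,T-1)$-decoder. The model also contains AMP and the usual first order solvers for basis pursuit. It excludes quantizers that know $\Phi$, and decoders that preprocess the whole matrix, for example to compute a dual frame.

\section{Bits, Iterations and Distortion}
\label{sec:main}

Our first result holds for all $M$ and all $N\ge K$.

\begin{theorem}
\label{thm:bound}
If $K':=K-T-L-3>0$, every $\B$-bit quantizer and every $(T,L)$-decoder satisfy
\[
\E\ln\frac1D\ \le\ T\ln\Big(1+\frac{(\sqrt{2\B\ln2}+\sqrt T)^2}{TK'}\Big)+\frac{L+1}{K'} .
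\]
In particular, if $K\to\infty$ with $R$ fixed and $T+L=o(K)$, Jensen's inequality gives
\begin{equation}
\label{eq:law}
\E D\ \ge\ (1-o(1))\,\Big(1+\frac{2R\ln2}{T}\Big)^{-T}.
\end{equation}
\end{theorem}

The bound \eqref{eq:law} is of order $1/R$ for $T=1$. It tends to $4^{-R}$, which is 6\,dB per bit and per coefficient, as $T\to\infty$. This convergence is slow. With $t=2R\ln2$ we have $t-T\ln(1+t/T)\ge t^2/(2T+2t)$, so $T$ must grow at least like the inverse of the gap. At $R=8$, coming within 1\,dB of $4^{-R}$ requires more than 250 iterations. An analogous law is known for message passing on the erasure channel~\cite{SW}.

We now take the resolution and the unknown support into account. Fix $\kappa\in(0,1]$ and $\alpha,b>0$, and consider the \emph{proportional regime}
\begin{equation}
\label{eq:regime}
N\to\infty,\qquad K/N\to\kappa,\qquad M/K\to\alpha,\qquad \B/M\to b,
\end{equation}
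with $K=N$ if $\kappa=1$. For independent $X\sim(1-\kappa)\delta_0+\kappa\,\cl N(0,1/\kappa)$ and $G\sim\cl N(0,1)$, define
\[
\eta_\lambda(t)=\E\big[X\,\big|\,\sqrt{\kappa\lambda}\,X+G=t\big],\qquad
m(\lambda)=\E\big(X-\eta_\lambda(\sqrt{\kappa\lambda}\,X+G)\big)^2 .
\]
The function $m$ is continuous, positive and decreasing, with $m(0)=1$. If $\kappa=1$, then $m(\lambda)=1/(1+\lambda)$.

A \emph{schedule} is a sequence $0=\gamma_0\le\gamma_1\le\dots\le\gamma_T$. Starting from $\ell_0=0$ and $D_0=1$, it defines
\begin{equation}
\label{eq:rec}
\ell_n=\frac{\alpha\gamma_n}{1+\gamma_nD_{n-1}},\qquad D_n=m(\ell_n),\qquad
F_n=\frac{1+\gamma_nD_{n-1}}{1+\gamma_{n-1}D_{n-1}} .
\end{equation}
Informally, iteration $n$ sees $z$ through a noise of variance $1/\gamma_n$, and this refinement costs $\frac12\log_2F_n$ bits per measurement. We call the schedule \emph{feasible} if $F_1\cdots F_T\le4^b$. By induction on $n$, feasible schedules are bounded, so they form a compact set. Let $D_T^\star(\kappa,\alpha,b)$ be the minimum of $D_T$ on this set.

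\begin{theorem}
\label{thm:exact}
Fix $T\ge1$ and $\epsilon>0$. In the regime \eqref{eq:regime}:
\begin{itemize}
\item[(a)] for every fixed $L$, all sequences of $\B$-bit quantizers and $(T,L)$-decoders satisfy $\Prob[D\le D_T^\star-\epsilon]\to0$;
\item[(b)] some sequence of $\B$-bit quantizers and $(T,2T)$-decoders satisfies $\Prob[\|x-\hat x\|^2\ge D_T^\star+\epsilon]\to0$.
\end{itemize}
\end{theorem}

The spherical code of~\cite{KR}, decoded by Bayes AMP, corresponds to the constant schedule $\gamma_n=4^b-1$. This is optimal for $T=1$, but not in general. Take $\kappa=1$, $\alpha=8$ and $b=1$. The constant schedule gives $D_n>0.045$ for all $n$, its limit being the positive root of $3D^2+22D=1$. The feasible schedule $(\gamma_1,\gamma_2)=(1,7)$ gives $D_2=3/73<0.042$ after two iterations.

Optimizing the resolution shows that Theorem~\ref{thm:bound} is sharp.

\begin{corollary}
\label{cor:sharp}
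Let $\bar D_T(R)=\inf_{\alpha>0}D_T^\star(\kappa,\alpha,R/\alpha)$. Then $\bar D_T(R)\ge(1+2R\ln2/T)^{-T}$, with equality if $\kappa=1$. For every fixed $\kappa$ and $T$, the ratio of the two sides tends to $1$ as $R\to\infty$.
\end{corollary}

\begin{proof}
The inequality follows from Theorems~\ref{thm:bound} and~\ref{thm:exact}(b). Conversely, let $r>0$, $\lambda_n=(1+r)^n-1$ and $\gamma_n=\lambda_n/\alpha$. As $\alpha\to\infty$, we have $D_n\to m(\lambda_n)$ and
\[
\alpha\ln(F_1\cdots F_T)\ \to\ \sum_{n=1}^T(\lambda_n-\lambda_{n-1})\,m(\lambda_{n-1})=r\sum_{n=0}^{T-1}(1+\lambda_n)\,m(\lambda_n).
\]
Hence $\bar D_T(R)\le m(\lambda_T)$ whenever this limit is below $2R\ln2$. For $\kappa=1$, the limit is $rT$ and $m(\lambda_T)=(1+r)^{-T}$. For $\kappa<1$, both identities hold up to a factor $1+o(1)$ as $r\to\infty$. Indeed, $\lambda\,m(\lambda)\to1$ as $\lambda\to\infty$, which is the statement that $X$ has MMSE dimension $\kappa$~\cite{WV}.
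\end{proof}

\section{Lower Bound Analysis}
\label{sec:lower}

We first put the decoder in a normal form. It maintains two subspaces $V\subset\Rbb^N$ and $W\subset\Rbb^M$, initially zero, and makes two kinds of steps.
\begin{itemize}
\item A \emph{forward step} chooses a unit vector $v\perp V$, obtains $\Phi v$, and adds $v$ to $V$.
\item A \emph{backward step} chooses a unit vector $w\perp W$, obtains $\Phi^*w$, and adds $w$ to $W$. It is immediately followed by its \emph{companion}, the forward step with $v=f/\|f\|$, where $f=P_V^\perp\Phi^*w$.
\end{itemize}
The other forward steps are called \emph{free}. We orthogonalize the requests, replace void ones by arbitrary ones, and use a last free step to put $\hat x$ in $V$. (If $M<T$, we first add rows that the quantizer ignores.) Any $(T,L)$-decoder then makes exactly $T$ backward steps and $L+1$ free steps. Because of the companions, $\Phi^*W\subset V$ before each backward step.

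The state of the run is described by
\[
s=\|P_V^\perp x\|^{-2},\qquad u=\sqrt s\,P_V^\perp x,\qquad g=\Phi u=\sqrt s\,(z-\Phi P_Vx),
\]
and, at a backward step, by $a=\scp wg$. The vector $u$ has unit norm, $s$ never decreases, and $D\ge1/s$ at the end. A superscript $+$ denotes the value after a step.

The parts $P_W\Phi v$ and $P_V\Phi^*w$ of an answer are determined by earlier answers. The rest is one row or column, in suitable bases, of the unexplored block of $\Phi$. Rotation invariance and induction thus give two standard facts~\cite{Bol,BM}.
\begin{itemize}
\item[(G1)] Given $x,z,\omega$ and the past answers, $P_W^\perp\Phi P_{V+x}^\perp$ is a standard Gaussian map from $(V+x)^\perp$ to $W^\perp$.
\item[(G2)] Call a run \emph{blind} if the decoder receives a fixed message instead of $y$. In a blind run, given $x,\omega$ and the past answers, $P_W^\perp\Phi P_V^\perp$ is a standard Gaussian map from $V^\perp$ to $W^\perp$.
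\end{itemize}
The true run always coincides with one of at most $2^\B$ blind runs. This is the only way in which the budget enters our proofs.

By (G1), a backward step produces
\begin{equation}
\label{eq:back}
f=a\,u+P_{V+x}^\perp\,\xi .
\end{equation}
At a forward step, write $v=cu+\sqrt{1-c^2}\,u'$ with a unit vector $u'\perp V+x$. Then $s^+=s/(1-c^2)$ and $u^+=\sqrt{1-c^2}\,u-cu'$. Set $\beta=c\sqrt{s^+}$, so that $\beta^2=s^+-s$. Since $P_W^\perp\Phi u'=P_W^\perp\zeta$ by (G1),
\begin{equation}
\label{eq:forw}
P_W^\perp\Phi v=P_W^\perp\big(c\,g+\sqrt{1-c^2}\,\zeta\big),\qquad
\sqrt{s^+}\,P_W^\perp g^+=P_W^\perp\big(\sqrt s\,g-\beta\zeta\big).
\end{equation}
In \eqref{eq:back} and \eqref{eq:forw}, $\xi$ and $\zeta$ are independent of $x,z,\omega$ and of the past.

Finally, we call \emph{observer} someone who knows $z$, $\omega$, the past answers and $P_Vx$. The observer therefore knows $s$, $g$ and $a$.

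\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Add to the seed the support $S$ and the columns of $\Phi$ outside $S$. Each product with $\Phi$ or $\Phi^*$ then costs one product with the remaining columns, so we may assume $N=K$.

We claim that, for the observer, $u$ is uniform on the unit sphere of $V^\perp$ before each free or backward step. This holds initially. By \eqref{eq:forw}, a free step reveals only $c=\scp vu$ about $u$, so $u^+$ is again uniform. At a backward step, the law of $(u,f)$ is invariant under the rotations of $V^\perp$, by \eqref{eq:back}. This step and its companion reveal only $f$ and $\scp fu$ about $u$, and the claim follows.

Let $k=K-\dim V-1\ge K'+2$. A free step multiplies $s$ by $1+\chi_1^2/\chi_k^2$. A backward step and its companion multiply it by $1+a^2/\chi_k^2$. In both ratios the numerator and the denominator are conditionally independent, and $\E[1/\chi_k^2]=1/(k-2)\le1/K'$. Let $a_1,\dots,a_T$ be the successive values of $a$. Jensen's inequality gives, for the final $s$,
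\begin{equation}
\label{eq:jensen}
\E\ln s\ \le\ \frac{L+1}{K'}+T\ln\Big(1+\frac{\E\sum_na_n^2}{TK'}\Big).
\end{equation}

In a blind run, $a_n=\scp w{\Phi u}$ is $\cl N(0,1)$ given $x$, $\omega$ and the past, by (G2). It is also determined by these and by the new answer. So $\sum_na_n^2$ has the law $\chi_T^2$ in each blind run. For the true run and $0<\theta<1$, we deduce
\[
\E\sum_na_n^2\ \le\ \frac2\theta\ln\big(2^\B(1-\theta)^{-T/2}\big)\ \le\ \frac{2\B\ln2}{\theta}+\frac T{1-\theta}.
\]
The infimum over $\theta$ is $(\sqrt{2\B\ln2}+\sqrt T)^2$. Inserting it in \eqref{eq:jensen} concludes the proof.
\end{proof}

In the rest of this section we work in the regime \eqref{eq:regime}, with $T$ and $L$ fixed. By adding a bounded number of free steps, we may fix the order of the steps. Restricting the vectors of $V$ to $S$ only brings $V$ closer to $x$. The previous proof, applied to the decoder in normal form, therefore shows that $s=O_P(1)$. Also, $|a|\le\|\Phi\|=O_P(\sqrt K)$.

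We track what the decoder has learned about $x$ and about $z$ through
\[
\ell=\frac1K\sum_{\text{past backward steps}}s\,a^2,\qquad Z=W+\Phi V,\qquad p=\frac M{\|P_Z^\perp z\|^2},\qquad\gamma=p-s .
\]

\begin{lemma}
\label{lem:meas}
\begin{itemize}
\item[(i)] At all times,
\begin{equation}
\label{eq:energy}
\ell+\frac sK\,\|P_ZP_W^\perp g\|^2=\frac{\alpha\gamma}{1+\gamma/s}+o_P(1).
\end{equation}
\item[(ii)] The product of the ratios $p^+/p$ over the $T$ backward steps is at most $4^b+o_P(1)$.
\item[(iii)] We have $p=O_P(1)$. Initially $\gamma=o_P(1)$. A backward step does not decrease $\gamma$, and a forward step changes it by $o_P(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Consider $K\ell+s\|P_W^\perp g\|^2-Ms$. It starts at $\|z\|^2-M=o_P(M)$. A backward step moves $sa^2$ from its second term to its first. By \eqref{eq:forw}, a forward step increases the second term by $\beta^2M+o_P(M)$, while $Ms$ increases by $\beta^2M$. So this quantity is always $o_P(M)$. Since $W\subset Z$ and $P_Z^\perp g=\sqrt s\,P_Z^\perp z$,
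\[
s\|P_W^\perp g\|^2=s\|P_ZP_W^\perp g\|^2+Ms^2/p .
\]
This gives \eqref{eq:energy}, because $s-s^2/p=\gamma/(1+\gamma/s)$.

(ii) Consider a blind run just before a backward step. As $\Phi^*W\subset V$, we have $g\perp W$. By (G2), $g$ is standard Gaussian in $W^\perp$ given $x,\omega$ and the past. Condition also on $P_Zg$ and $\|g\|$. This determines $P_Zz$ and $\|z\|$, hence all values of $p$ so far. The direction of $P_Z^\perp z$ remains uniform in $Z^\perp$, whose dimension is $k\ge M-C_0$ for a constant $C_0$.

Thus $p/p^+$ equals $1$ if $w\in Z$, and has the law ${\rm Beta}(\frac{k-1}2,\frac12)$ otherwise. For $q=(M-C_0-2)/2$, the conditional mean of $(p^+/p)^q$ is at most
\[
{\rm B}\big(\tfrac{k-1}2-q,\tfrac12\big)\big/\,{\rm B}\big(\tfrac{k-1}2,\tfrac12\big)\ \le\ \pi\big/\,{\rm B}\big(\tfrac{k-1}2,\tfrac12\big)\ \le\ C\sqrt M,
\]
where ${\rm B}$ is the Beta function. Apply Markov's inequality and a union bound over the messages. With probability at least $1-(C/\sqrt M)^T$, the product in the true run is at most $(2^\B M^T)^{1/q}$, which tends to $4^b$.

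(iii) The initial value is clear, and a backward step enlarges $Z$ without changing $s$. By \eqref{eq:forw}, a forward step adds to $Z$ the unit vector $\nu$ along $P_Z^\perp(\beta z+\zeta)$. If $p=O_P(1)$ before the step, the law of large numbers gives
\begin{equation}
\label{eq:obs}
\frac{\scp\nu z}{\sqrt M}=\frac{\beta}{\sqrt{p(p+\beta^2)}}+o_P(1),\qquad\text{hence}\qquad p^+=p+\beta^2+o_P(1).
\end{equation}
Since $s^+=s+\beta^2$, $\gamma$ changes by $o_P(1)$. The bound $p=O_P(1)$ follows by induction from \eqref{eq:obs} and (ii).
\end{proof}

The next lemma says that the run is worth no more than one observation $\sqrt{K\ell}\,x+\xi$.

\begin{lemma}
\label{lem:sig}
At all times, $1/s\ge m(\ell)-o_P(1)$.
\end{lemma}

\begin{proof}
Fix $\delta>0$ and a positive multiple $\lambda$ of $\delta$. We simulate the observer from $Y=\sqrt{K\lambda}\,x+\xi$ and a bounded number of exact linear measurements of $x$. The simulator draws its own $z$ and $\omega$. By mixing $Y$ orthogonally with independent Gaussian vectors, it obtains $\lambda/\delta$ \emph{copies} $\sqrt{K\delta}\,x+\xi_i$ with independent noises.

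At a forward step, the measurement $\scp vx$ gives $c$ and the new $P_Vx$. The simulator draws $\zeta$ and forms the answer by \eqref{eq:forw}.

At a backward step, it takes $j=\lceil sa^2/(K\delta)\rceil+1$ unused copies. Let $Y_1$ be their sum divided by $\sqrt j$, and let $Y_2$ be a new standard Gaussian vector. Two measurements give $t_i=\scp{Y_i}u=\sqrt s\,\scp{P_V^\perp Y_i}x$ for $i=1,2$. If $t_1\ge|a|$, the simulator chooses an angle $\theta$, depending only on $(t_1,t_2,a)$, with $t_1\cos\theta+t_2\sin\theta=a$. It sets
\[
f=P_V^\perp(Y_1\cos\theta+Y_2\sin\theta).
\]
Given $x$ and the past, the vectors $P_{V+x}^\perp Y_i$ are standard Gaussian in $(V+x)^\perp$, and independent of each other and of $(t_1,t_2)$. So $f$ has exactly the law \eqref{eq:back}.

If $t_1<|a|$ or the copies run out, the simulation fails. We then continue the run using $x$, so that it has the correct law in all cases. Conditionally, $t_1$ has variance $1$ and mean at least $\sqrt{a^2+K\delta/s}$. As $s=O_P(1)$ and $a^2=O_P(K)$, the first kind of failure has probability $o(1)$. The second cannot occur while $\ell\le\lambda-2T\delta$.

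A successful simulator knows $P_Vx$, whose squared error is $1/s$. Theorem~\ref{thm:few} in Appendix~\ref{sec:app} therefore gives, for every $\epsilon>0$,
\[
\Prob\big[\ell\le\lambda-2T\delta,\ 1/s\le m(\lambda)-\epsilon\big]\to0 .
\]
Since $\ell=O_P(1)$ and $m$ is continuous, we conclude by taking $\delta$ small and a union over finitely many $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
Record $(s,\gamma,\ell)$ just after each backward step, and record the final $s$. These variables are tight. Consider any subsequential limit in law, denoted $(s_n,\gamma_n,\ell_n')_{n\le T}$ and $s_{T+1}$, and put $\gamma_0=\ell_0'=0$. By Lemmas~\ref{lem:meas} and~\ref{lem:sig}, almost surely $(\gamma_n)$ is a schedule and
\[
\frac1{s_n}\ge m(\ell_{n-1}'),\qquad\ell_n'\le\frac{\alpha\gamma_n}{1+\gamma_n/s_n},\qquad\prod_{n=1}^T\frac{1+\gamma_n/s_n}{1+\gamma_{n-1}/s_n}\le4^b .
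\]
Define $\ell_n,D_n,F_n$ from this schedule by \eqref{eq:rec}. We have $1/s_1\ge D_0$. If $1/s_n\ge D_{n-1}$, then $\ell_n'\le\ell_n$, and so $1/s_{n+1}\ge D_n$. Since $(1+\gamma_nt)/(1+\gamma_{n-1}t)$ is nondecreasing in $t$, it follows that $F_1\cdots F_T\le4^b$. Hence $1/s_{T+1}\ge D_T\ge D_T^\star$ almost surely. This holds for every subsequential limit, and $D\ge1/s$, which proves the claim.
\end{proof}

\section{Layered Quantization}
\label{sec:upper}

Identity \eqref{eq:energy} indicates how to reach the bound. The backward step should cancel $P_ZP_W^\perp g$, which is proportional to $P_Zz-\Phi P_Vx$. As in QIHT, this is a residual between dequantized measurements and those of the current estimate.

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
Take an optimal schedule. If its constraint is active, slightly lowering all its entries equal to $\gamma_T$ makes the constraint strict. After another small perturbation, we have a schedule with
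\[
\Delta_n:=\gamma_n-\gamma_{n-1}>0,\qquad F_1\cdots F_T<4^b,\qquad D_T<D_T^\star+\epsilon .
\]
By induction, $\ell_n$ is then strictly increasing.

\emph{The quantizer.} For each $n\le T$, the seed contains a codebook of $\lceil(1+\Delta_n)^{M/2}\rceil$ independent uniform unit vectors. Each codeword has an independent uniform label among $\lceil e^{\delta M}F_n^{M/2}\rceil$ values. Let $q_n$ be the word of codebook $n$ most correlated with $z$. The message consists of the labels of $q_1,\dots,q_T$. It fits in $\B$ bits for small $\delta>0$ and large $M$.

For fixed $0<t<1$, a spherical cap of cosine $t$ has measure $(1-t^2)^{M/2+o(M)}$. Hence $\scp{q_n}z/\sqrt M\to\sqrt{\Delta_n/(1+\Delta_n)}$. The part of $q_n$ orthogonal to $z$ has a uniform direction, so that, as in~\cite{KR},
\begin{equation}
\label{eq:code}
\sqrt{M(1+\Delta_n)}\;q_n=\sqrt{\Delta_n}\,z+\zeta_n+o_P(\sqrt M).
\end{equation}
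Here $\zeta_n$ is independent of $x$, $\Phi$ and the other codebooks, and errors on vectors are in Euclidean norm.

\emph{An ideal decoder.} Suppose first that the decoder is handed $q_n$ at the start of round $n$, and include this vector in $Z$ from then on. This is a scheme with $O(M)$ bits, so Lemma~\ref{lem:sig} applies. The proofs of \eqref{eq:energy} and \eqref{eq:obs} are not affected by the enlargement of $Z$.

We show by induction that, at the start of round $n$,
\[
1/s\to D_{n-1},\qquad\gamma\to\gamma_{n-1},\qquad\ell\to\ell_{n-1},
\]
and that the decoder holds $\tilde x\in V$ and $\tilde z\in Z$ with $\tilde x=P_Vx+o_P(1)$ and $\tilde z=P_Zz+o_P(\sqrt M)$. Both vectors are initially zero. When a unit vector $\nu\perp Z$ is added to $Z$, the decoder can update $\tilde z$ provided $\scp\nu z/\sqrt M$ tends to a constant. By \eqref{eq:obs}, this holds if $p$ and $\beta$ tend to constants. Likewise, it can update $\tilde x$ if $\scp vx=c/\sqrt s$ tends to a constant. Round $n$ has three stages.

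\begin{enumerate}
\item Add $q_n$ to $Z$. By \eqref{eq:code}, the computation \eqref{eq:obs} applies with $\beta=\sqrt{\Delta_n}$, while $s$ is unchanged. So $\gamma\to\gamma_n$, and $\tilde z$ can be updated.

\item Make a backward step with $w$ along $P_W^\perp(\tilde z-\Phi\tilde x)$. This vector is available since $\tilde x\in V$. It lies in $Z$, so $Z$ does not change, and it equals $s^{-1/2}P_ZP_W^\perp g+o_P(\sqrt M)$. By \eqref{eq:energy}, applied before the step, $a\sqrt{s/K}\to\sqrt{\ell_n-\ell_{n-1}}$. Hence $\ell\to\ell_n$. By \eqref{eq:back}, the decoder can form
\[
Y_n:=f+\sqrt{K(\ell_n-\ell_{n-1})}\;\tilde x=\sqrt{K(\ell_n-\ell_{n-1})}\;x+\xi_n+o_P(\sqrt N),
\]
where the $\xi_n$ are independent of each other and of $x$. In the companion step, $c=a/\|f\|$ tends to a constant smaller than $1$, so $\tilde x$ and $\tilde z$ can be updated.

\item Compute
\[
\bar Y=\ell_n^{-1/2}\sum_{k\le n}\sqrt{\ell_k-\ell_{k-1}}\;Y_k=\sqrt{K\ell_n}\,x+\xi+o_P(\sqrt N),\qquad\hat x_n=\eta_{\ell_n}(\bar Y)/\sqrt N .
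\]
By Lemma~\ref{lem:den} in the appendix, $\|x-\hat x_n\|^2\to D_n$. Make a free step with $v$ along $P_V^\perp\hat x_n$, or with any $v\perp V$ if this vector is zero. Now $\hat x_n\in V$, so $1/s\le D_n+o_P(1)$, and Lemma~\ref{lem:sig} gives $1/s\to D_n$. By Pythagoras' theorem, $P_Vx=\hat x_n+o_P(1)$, and we set $\tilde x=\hat x_n$. Moreover, $\scp vx=\scp v{\hat x_n}+o_P(1)\ge-o_P(1)$. As $\beta^2=s^+-s$ converges, $\beta$ tends to a constant, and $\tilde z$ can be updated.
\end{enumerate}
The two forward steps change $\gamma$ by $o_P(1)$, which completes the induction. The output $\hat x_T$ uses $T$ products with $\Phi^*$ and at most $2T$ with $\Phi$.

\emph{Recovering the codewords.} At the start of round $n$ of the ideal run, $\tilde z$ is independent of codebook $n$. Let $d=\lim1/p=D_{n-1}/(1+\gamma_{n-1}D_{n-1})$. Both $\|\tilde z\|^2/M$ and $\scp{\tilde z}z/M$ tend to $1-d$. For $n\ge2$, by \eqref{eq:code}, the cosine between $q_n$ and $\tilde z$ tends to the number $t>0$ given by
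\[
1-t^2=\frac{1+\Delta_nd}{1+\Delta_n}=\frac{F_n}{1+\Delta_n}.
\]
List the codewords whose cosine with $\tilde z$ is at least $t-\delta'$. For $n=1$, list the whole codebook. The list contains $q_n$ with probability tending to one. For small $\delta'>0$ and large $M$, its expected size is at most $e^{\delta M/2}F_n^{M/2}$. The labels are independent of the list and of $q_n$, so another listed word shares the label of $q_n$ with probability at most $e^{-\delta M/2}$.

The true decoder picks a listed word carrying the received label. It agrees with the ideal decoder with probability tending to one.
\end{proof}

\section{Comparison with QIHT}
\label{sec:qiht}

Consider first $T=1$ in the regime \eqref{eq:regime}. The estimator of~\cite[Prop.~2]{JDD} thresholds a multiple of
\[
M^{-1/2}\,\Phi^*{\rm sign}(z)=M^{-1/2}\|z\|_1\,x+P_x^\perp\xi ,
\]
with $M=\B$. If the posterior mean replaces hard thresholding, its squared error tends to $m(2R/\pi)$. By Theorem~\ref{thm:exact}, the optimum at resolution $b$ is $m\big(R(1-4^{-b})/b\big)$, which decreases to $m(2R\ln2)$ as $b\to0$. So, for one iteration, no quantizer saves more than a factor $\pi\ln2\simeq2.18$ in bits over sign measurements, and this factor can be approached.

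For general $T$, QIHT reaches the exponent in \eqref{eq:law} if its resolution grows with the number of iterations.

\begin{proposition}
\label{prop:qiht}
There are absolute constants $C,c_0$ with the following property. Suppose that $\rho:=K\ln(eN/K)/M\le c_0$ and that $b\ge CT\ln(1/\rho)$ is an integer. For each $x\in\Sigma_K^*$, with probability at least $0.9$, QIHT with $\mu=1/M$ satisfies $\|x-x^{(T)}\|^2\le(C\rho)^T$.
\end{proposition}

\begin{proof}
Let $\varepsilon(t)=\cl Q_b(t)-t$. Then $|\varepsilon|$ is the distance to the set of levels, so it is $1$-Lipschitz, and $\E\,\varepsilon(G)^2\le C4^{-b}$~\cite{GN}. The following hold together with probability at least $0.9$:
\begin{itemize}
\item $\Phi/\sqrt M$ has the restricted isometry property (RIP) of order $4K$ with radius $C\sqrt\rho$;
\item $\|(\Phi v)_I\|^2\le C_1M\rho\ln(1/\rho)\|v\|^2$ for all $2K$-sparse $v$ and all sets $I$ of at most $\lceil\rho M\rceil$ rows;
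\item $\|\varepsilon(z)\|^2\le C4^{-b}M$.
\end{itemize}
The first two follow from the Gaussian singular value bounds and a union over submatrices~\cite[Ch.~9]{FR}. The third is Markov's inequality.

Put $A^2=4C_1\ln(1/\rho)$ and $\varepsilon_0=\min(1,\max_{|t|\le A}|\varepsilon(t)|)$. We have $|\varepsilon|\ge\varepsilon_0/2$ on an interval of length $\varepsilon_0$ in $[-A-1,A+1]$, where the Gaussian density is at least $\rho^C$. Hence $\varepsilon_0^3\le C4^{-b}\rho^{-C}$. By the assumption on $b$, we get $2^{-b}\le\rho^T$ and $|\varepsilon|\le\rho^T$ on $[-A,A]$.

Suppose that $h=x^{(n)}-x$ has norm at most $1$, and let $I=\{i:|(\Phi x^{(n)})_i|>A\}$. Since $\|x^{(n)}\|\le2$, the second property forces $\#I<\lceil\rho M\rceil$. The vector thresholded by QIHT is
\[
x+\big(h-\tfrac1M\Phi^*\Phi h\big)+\tfrac1M\Phi^*r,\qquad r=\varepsilon(z)-\varepsilon(\Phi x^{(n)}),
\]
and $|r_i|\le2|\varepsilon(z_i)|+\rho^T+\mathbf 1_{i\in I}|(\Phi h)_i|$. For every $2K$-sparse unit vector $v$, the three properties give
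\[
\tfrac1M|\scp{\Phi v}r|\le C\rho^T+C_1\rho\ln(1/\rho)\|h\| .
\]
As in the proof of~\cite[Prop.~2]{JDD}, the error after thresholding is at most twice the error before it, restricted to the union of the supports of $x$ and $x^{(n+1)}$. With the RIP, we obtain
\[
\|x^{(n+1)}-x\|\le C\sqrt\rho\,\|x^{(n)}-x\|+C\rho^T .
\]
For small $c_0$ the error stays at most $1$, and iterating this inequality proves the claim.
\end{proof}

Given a budget $\B=RK$ with $R$ large, take $b=\lceil CT\ln R\rceil$ and $M=\lfloor\B/b\rfloor$. Then $1/\rho\le R$, and for fixed $T$ and $N/K$ the proposition gives a squared error $O((\ln R/R)^T)$. For large $K$, Theorem~\ref{thm:bound} thus leaves at most a factor $O(\ln R)$ per iteration to be gained by any other quantizer and $(T,T-1)$-decoder.

\section{Conclusion}

For Gaussian measurements and decoders making $o(K)$ matrix--vector products, $R$ bits per coefficient and $T$ iterations cannot asymptotically give a mean squared error below $(1+2R\ln2/T)^{-T}$. In the proportional regime with a fixed number of products, the exact optimum at each resolution is a minimum over $T$ parameters. For fixed $T$ and $N/K$, QIHT with Lloyd--Max quantization has the optimal power of $R$.

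Two questions are left open. Our optimal scheme searches exponentially large codebooks, and we do not know whether its error can be reached in polynomial time. Also, Theorem~\ref{thm:bound} remains valid when $K=o(N)$, but it does not account for the cost of finding the support, and we have not determined the optimum in that regime.

\appendix

\section{Sparse denoising with a few exact measurements}
\label{sec:app}

In this appendix, $x$ is uniform on $\Sigma_K^*$ with $K/N\to\kappa$ as in \eqref{eq:regime}. We fix $\lambda>0$ and set $Y=\sqrt{K\lambda}\,x+\xi$. Constants may depend on all fixed parameters.

\begin{lemma}
\label{lem:den}
The function $\eta_\lambda$ is Lipschitz, and $\|x-\eta_\lambda(Y)/\sqrt N\|^2\to m(\lambda)$. Moreover, for each $\epsilon>0$ there is $c_0>0$ such that, for large $N$, every unit vector $v=v(Y)$ satisfies
\[
\Prob\big[\scp vx>\sqrt{1-m(\lambda)}+\epsilon\big]\le e^{-c_0N}.
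\]
\end{lemma}

\begin{proof}
Let $X\in\Rbb^N$ have independent entries with the law of Sec.~\ref{sec:main}, and let $Y'=\sqrt{\kappa\lambda}\,X+\xi$. Given $Y_j'=t$, the entry $X_j$ is zero with probability at most $Ce^{-c_0t^2}$. Otherwise it is Gaussian, with a fixed variance and a mean proportional to $t$. So $X_j-\eta_\lambda(t)$ is conditionally centered and sub-Gaussian, uniformly in $t$. In particular $\eta_\lambda'(t)=\sqrt{\kappa\lambda}\,{\rm Var}(X_j\,|\,Y_j'=t)$ is bounded.

By Bernstein's inequality, and by Hoeffding's inequality given $Y'$, the quantities
\[
\|\eta_\lambda(Y')\|^2/N,\qquad\|X-\eta_\lambda(Y')\|^2/N,\qquad\scp{v(Y')}{X-\eta_\lambda(Y')}/\sqrt N
\]
are within any fixed distance of $1-m(\lambda)$, $m(\lambda)$ and $0$, except with exponentially small probability. In that case $\scp{v(Y')}X/\sqrt N\le\sqrt{1-m(\lambda)}+\epsilon/2$, if the distance is small enough.

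Now condition on $X$ having exactly $K$ nonzero entries and on $|\|X\|-\sqrt{K/\kappa}|\le1$. This event has probability $e^{-o(N)}$, so the exceptional probabilities remain exponentially small. Under this conditioning, $x=X/\|X\|$ is uniform on $\Sigma_K^*$, $\|X\|/\sqrt N\to1$, and $\|\sqrt{\kappa\lambda}\,X-\sqrt{K\lambda}\,x\|\le\sqrt\lambda$. By Cauchy--Schwarz, shifting a standard Gaussian vector by at most $\sqrt\lambda$ turns a probability $P$ into at most $\sqrt{e^\lambda P}$. We may therefore replace $Y'$ by $Y$.
\end{proof}

An exact linear measurement carries infinitely many bits. Nevertheless, a bounded number of them does not improve the error.

\begin{theorem}
\label{thm:few}
Fix an integer $k$ and $\epsilon>0$. Let $\hat x$ be computed from $Y$, an independent seed, and $k$ adaptively chosen exact measurements $\scp{v_i}x$. Then $\Prob[\|x-\hat x\|^2\le m(\lambda)-\epsilon]\to0$, uniformly over such procedures.
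\end{theorem}

\begin{proof}
We may fix the seed. We encode the answers in a record whose conditional density is polynomially bounded, and then apply Lemma~\ref{lem:den} to each value of this record.

\emph{The record.} We run Gaussian elimination with pivots in $S$. Suppose that $d_1,\dots,d_{i-1}$ and their pivots $j_1,\dots,j_{i-1}\in S$ are defined. Subtract from $v_i$ the combination of $d_1,\dots,d_{i-1}$ that cancels its entries at these pivots. Let $j_i$ be the index in $S$ where the result has largest magnitude, and obtain $d_i$ by scaling this entry to $1$. If the result vanishes on $S$, the answer is implied by the previous ones. In that case we raise a flag, let $j_i$ be the first unused index of $S$, and let $d_i$ be the corresponding basis vector.

Put $t_i=\scp{d_i}x$, so that $|t_i|\le\|x\|_1\le\sqrt K$. The record $\tau$ lists the pivots, the flags and the $t_i$. It lies in a set of measure $(4N\sqrt K)^k$ for the product of the counting and Lebesgue measures. The pair $(\tau,Y)$ determines all the $d_i$ and all the answers, without further knowledge of $S$. So $\hat x/\|\hat x\|=v(\tau,Y)$ for a fixed function $v$, which we set to a fixed unit vector wherever it is undefined.

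\emph{Its density.} Let $x'=x+\xi'/\sqrt N$, with $\xi'$ independent of everything else. Given $(S,Y,x')$, the vector $x_S$ has a density proportional to $e^{\scp h\cdot}$ on the unit sphere, where $h=(\sqrt{K\lambda}\,Y+Nx')_S$. The event $\cl A=\{\|h\|\le CN\}$ has probability tending to one. We claim that, on $\cl A$, the conditional density of $\tau$ is at most $CN^k$.

Given $S$ and $Y$, the vector $d_i$, its pivot and its flag are functions of $t_1,\dots,t_{i-1}$. By the chain rule, the density of $(t_i)$ at a point equals that of the non-adaptive measurements $(\scp{d_i}x)$, with the $d_i$ frozen at their values for this point. The restrictions of the $d_i$ to $S$ have a unit triangular minor, so their Gram determinant is at least $1$. It thus suffices to bound the density $\varphi$ of the orthogonal projection of $x_S$ on a fixed $k$-dimensional subspace.

Split $h=(h_1,h_2)$ along this subspace and its complement. On the unit ball of $\Rbb^k$,
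\[
\varphi(t)\ \propto\ e^{\scp{h_1}t}\;r(t)^{K-k-2}\;\E\,e^{r(t)\scp{h_2}\theta},\qquad r(t)=\sqrt{1-\|t\|^2},
\]
where $\theta$ is a uniform unit vector of $\Rbb^{K-k}$. The logarithm of the last factor is nondecreasing and $\|h\|$-Lipschitz in $r$. Let $t'$ be in the ball of radius $1/N$ centered at $(1-1/N)t$. Then $\|t'-t\|\le2/N$, and $r(t')\ge(1-1/N)\,r(t)$ by concavity. Hence $\varphi(t')\ge c_0\varphi(t)$ on $\cl A$. Integrating over $t'$ gives $\varphi(t)\le CN^k$, as claimed.

\emph{Conclusion.} Let $\delta>0$ and $t_0=\sqrt{1-m(\lambda)}+2\delta$. For a fixed record $\tau_0$, Lemma~\ref{lem:den} and the Gaussian tail bound give $\Prob[\scp{v(\tau_0,Y)}{x'}>t_0]\le2e^{-c_0N}$. Integrating over $\tau_0$ with the density bound,
\[
\Prob\big[\cl A,\ \scp{v(\tau,Y)}{x'}>t_0\big]\le CN^k(4N\sqrt K)^k\,e^{-c_0N}\to0 .
\]
Since $v(\tau,Y)$ is independent of $\xi'$, we have $\scp{v(\tau,Y)}{x'-x}=o_P(1)$. So $\scp{v(\tau,Y)}x\le t_0+\delta$ with probability tending to one, and then $\|x-\hat x\|^2\ge1-(t_0+\delta)^2$. Taking $\delta$ small concludes the proof.
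\end{proof}

\end{document}
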